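# On the Size of Approximate Local Upper Bound Sets for Polyhedral Ordering Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local upper bound sets describe the region which is not dominated by $n$ given points in $\mathbb R^m$. For polyhedral ordering cones they can be infinite. We ask how many local upper bounds are needed per point if a tolerance $\varepsilon$ is allowed. For a fixed cone and a fixed initial box, we show that $n\,\varepsilon^{-(m+1-2\sqrt\rho)}$ bounds suffice, up to a polylogarithmic factor in $1/\varepsilon$. Here $\rho$ is the least number of facets of the cone which meet only in the origin. For simple cones, this exponent is optimal if $\rho$ is a square, and it is always within less than one of the optimum. For the nonnegative orthant, it follows that $n$ integer points in $(0,H)^m$ have at most $nH^{(\sqrt m-1)^2}$ exact local upper bounds, up to a polylogarithmic factor in $H$. This exponent is optimal if $m$ is a square.

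*Keywords:* multiobjective optimization, local upper bound, polyhedral ordering cone, search region, enclosure

*2020 MSC:* 90C29, 52C45

## 1. Introduction

This paper studies how many local upper bounds are needed to describe a search region up to a given tolerance, and how this number depends on the ordering cone.

Many algorithms in multiobjective optimization maintain a finite set $N\subseteq\mathbb R^m$ of attained points. They represent the region not dominated by $N$ as a union of search zones, one for each local upper bound [4, 10]. The number of zones governs the number of subproblems and discarding tests. For the nonnegative orthant, it is of order $|N|^{\lfloor m/2\rfloor}$ in the worst case [2, 8, 9, 10].

Eichfelder and Ulus [5] extended local upper bounds to general ordering cones. They proved finiteness for polyhedral cones with $m$ facets, and they gave a cone with four facets in $\mathbb R^3$ for which a single point requires infinitely many local upper bounds. Existence results for more general initial sets followed in [3, 13]. To display their infinite set, the authors of [5] replace it by a finite sample, see [5, Figure 2(d)]. An algorithm which stores a list of bounds would have to do the same. To our knowledge, it has not been asked how large such a sample must be.

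For a tolerance $\varepsilon$, a grid argument as in [12] gives $O(\varepsilon^{-(m-1)})$ bounds, regardless of $N$. We look for the best estimate which is linear in $|N|$. The relevant parameter is the least number $\rho$ of facets which meet only in the origin. For a fixed set $N$, $O(\varepsilon^{-(m-\rho)})$ bounds suffice. Uniformly in $N$, the number per point can be much larger. Our main result, Theorem 3.7, implies that

$$|N|\,\varepsilon^{-(m+1-2\sqrt\rho)}$$

bounds always suffice, up to a polylogarithmic factor in $1/\varepsilon$ and a constant depending on the cone, the initial box and the direction in which the tolerance is measured.

For simple cones, which include all generic ones, the exponent cannot be lowered below $m+1-\lceil2\sqrt\rho\,\rceil$. A refinement of our estimate shows that this is the exact exponent if the cone is simple and $\rho$ has the form $b^2$ or $b(b+1)$. It is also exact for every polyhedral cone with $\rho\le3$. For the remaining simple cones, a gap of less than one is left.

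The proof also gives a new estimate for exact local upper bounds in the classical setting. For the orthant and integer points in $(0,H)^m$, there are at most $|N|H^{(\sqrt m-1)^2}$ of them, up to a polylogarithmic factor. For instance, let $m=9$ and $|N|\le H^2$. The estimates $O(|N|^{\lfloor m/2\rfloor})$ and $O(H^{m-1})$ both give $O(H^8)$, as does slicing into three-dimensional problems. The true worst-case order is $H^6$, up to a polylogarithmic factor.

Several earlier ideas enter the proofs. We use the defining points of local upper bounds from [10], and a partition of directions as in [14]. Our counting argument saves one coordinate for each group of dependent coordinates, as do the bounds for locally recoverable codes in [7]. The new difficulties are that the groups change with the scale and that the facet normals are linearly dependent. Our examples extend the products of planar staircases in [9] to blocks of higher dimension. For Euclidean Delaunay triangulations, a similar balance between the number and the dimension of blocks occurs in [1] for evenly sampled polyhedra, and estimates involving the resolution of a point set are studied in [6]. We make no assumption on the distribution of $N$.

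Section 2 contains the basic definitions. In Section 3, we introduce approximate local upper bound sets, estimate their size, and examine the sharpness of the estimates. Section 4 gives applications to integer problems and to enclosures.

## 2. Basic definitions and preliminaries

We write $[q]:=\{1,\dots,q\}$, $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, and $\log$ for the binary logarithm. The relations $\le$ and $<$ between vectors are componentwise.

### 2.1. Search regions and local upper bounds

Let $m\ge2$ and let $K\subseteq\mathbb R^m$ be a closed pointed solid convex cone. We write $y\le_K y'$ if $y'-y\in K$, and $y<_K y'$ if $y'-y\in\operatorname{int}K$. We fix a direction $k^0\in\operatorname{int}K$ and a box

$$B=[\underline z,\overline z]_K:=(\underline z+K)\cap(\overline z-K),\qquad \underline z<_K\overline z .$$

The letter $\gamma$ denotes positive constants which depend only on the cone, $B$ and $k^0$. Its value may change between occurrences.

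Throughout, $N\subseteq\operatorname{int}B$ is finite and nonempty. As in [5, Definition 3.5], the *search region* of $N$ and the *search zone* of $u\in\mathbb R^m$ are

$$s(N,K):=\operatorname{int}B\setminus(N+K),\qquad c(u,K):=\operatorname{int}B\cap(u-\operatorname{int}K).$$

A set $U\subseteq B$ is a *local upper bound set* if the union of its zones is $s(N,K)$ and no two of its points have nested zones. Deleting dominated points from $N$ does not change $s(N,K)$. We may therefore assume, where convenient, that $N$ is *stable*, i.e., that its points are pairwise incomparable.

The maximal elements of $\operatorname{cl}s(N,K)$ with respect to $\le_K$ form a local upper bound set [5, Theorem 3.16]. For $K=\mathbb R^m_+$, this set is finite and is the only local upper bound set [5, Lemma 3.12].

**Lemma 2.1.** *We have $\operatorname{cl}s(N,K)=B\setminus(N+\operatorname{int}K)$.*

*Proof.* The right-hand side is closed and contains $s(N,K)$. Conversely, let $y$ belong to it. Choose $y^0\in\operatorname{int}B$ so close to $\underline z$ that $y^0<_K z$ for all $z\in N$. For $\lambda\in(0,1)$, the point $y^\lambda:=(1-\lambda)y+\lambda y^0$ lies in $\operatorname{int}B$. If $y^\lambda\in z+K$ for some $z\in N$, then $(1-\lambda)(y-z)\in\lambda(z-y^0)+K\subseteq\operatorname{int}K$, a contradiction. Hence $y^\lambda\in s(N,K)$, and we let $\lambda\to0$. □

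### 2.2. The blocking number of a polyhedral cone

The letter $C$ always denotes a pointed solid polyhedral cone

$$C=\{y\in\mathbb R^m\mid Ay\ge0\}.$$

We assume that the rows $a_1^\top,\dots,a_p^\top$ of $A$ correspond bijectively to the facets of $C$, and we scale them so that $Ak^0=e$. Let $D$ contain one generator of each extreme ray of $C$. For $I\subseteq[p]$, let $\operatorname{rk}I$ be the rank of $\{a_i\mid i\in I\}$.

The cone is *simple* if every extreme ray lies on exactly $m-1$ facets. This holds, for instance, if any $m$ rows of $A$ are linearly independent.

**Definition 2.2.** A set $I\subseteq[p]$ is *blocking* if the facets indexed by $I$ meet only in the origin, i.e., if no $d\in D$ satisfies $a_i^\top d=0$ for all $i\in I$. The *blocking number* $\rho$ of $C$ is the least cardinality of a blocking set.

The number $m-\rho$ is the degree, in the sense of Nill and Padrol [11], of the point configuration $a_1,\dots,a_p$.

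**Lemma 2.3.** *Let $I\subseteq[p]$.*

*(a) If $I$ is blocking, then $\operatorname{rk}I\ge\rho$. Moreover, $2\le\rho\le m$.*

*(b) If $I$ is blocking, then $\|y\|\le\gamma\max_{i\in I}a_i^\top y$ for all $y\in C$.*

*(c) Suppose that $|I|=1$, or that $C$ is simple and $I$ is not blocking. Then there is $f\in C$ with $a_i^\top f=0$ for $i\in I$ and $a_i^\top f>0$ for $i\notin I$.*

*Proof.* (a) A maximal linearly independent subset of a blocking set is blocking. Further, $[p]$ is blocking and no singleton is.

(b) The maximum is positive on the compact set of unit vectors in $C$.

(c) If $|I|=1$, take $f$ in the relative interior of the facet. Otherwise, choose $d\in D$ on all facets indexed by $I$. The $m-1$ rows which vanish at $d$ are linearly independent, so a suitable small perturbation of $d$ has the required signs. □

**Example 2.4.** For the orthant, $\rho=m$. The cone over a square in [5, Example 3.13] has $m=3$ and $\rho=2$. If $p>m\ge3$ and $a_i$ is a positive multiple of $(1,i,\dots,i^{m-1})^\top$, then the dual cone is a cone over a cyclic polytope. In this case, $C$ is simple and $\rho=\lfloor(m+1)/2\rfloor$, by the neighborliness properties of cyclic polytopes [15].

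Our estimates are stated in terms of

$$\sigma(\rho):=\min_{b\in\{1,2,\dots\}}\Big(b+\frac\rho b\Big)\quad\text{for }\rho\ne3,\qquad\sigma(3):=4 .$$

**Remark 2.5.** We have

$$2\sqrt\rho\le\sigma(\rho)\le\lceil2\sqrt\rho\,\rceil .$$

For the second inequality, note that $q:=\lceil2\sqrt\rho\,\rceil$ satisfies $\lfloor q/2\rfloor\lceil q/2\rceil=\lfloor q^2/4\rfloor\ge\rho$. This inequality is an equality if $\rho=3$, $\rho=b^2$ or $\rho=b(b+1)$ for an integer $b$. In the last case, this follows from $x+\rho/x-(2b+1)=(x-b)(x-b-1)/x\ge0$ for all positive integers $x$.

## 3. Approximate local upper bound sets

We first define the concept and show why a tolerance is needed. After a short result for general cones, we turn to the polyhedral case.

### 3.1. Definition and the need for a tolerance

**Definition 3.1.** Let $\varepsilon\ge0$. A finite set $U\subseteq[\underline z,\overline z+\varepsilon k^0]_K$ is an *$\varepsilon$-local upper bound set* given $N$ if

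$$\bigcup_{u\in U}c(u-\varepsilon k^0,K)\ \subseteq\ s(N,K)\ \subseteq\ \bigcup_{u\in U}c(u,K).$$

The least cardinality of such a set is denoted by $\nu_\varepsilon(N,K)$, with value $\infty$ if there is none.

Since $N\subseteq\operatorname{int}B$, the first inclusion is equivalent to

$$u-\varepsilon k^0\notin N+\operatorname{int}K\qquad\text{for all }u\in U.\tag{1}$$

For example, one may take a finite sample of a local upper bound set and shift it by $\varepsilon k^0$, provided that the shifted zones cover $s(N,K)$.

The next result shows that the failure of finiteness observed in [5] occurs in every instance with $p>m$.

**Proposition 3.2.** *If $p>m$, then $\nu_0(N,C)=\infty$ for every finite nonempty set $N\subseteq\operatorname{int}B$.*

*Proof.* Let $U$ be a $0$-local upper bound set. Fix $j\in[p]$, choose $z\in N$ with $a_j^\top z$ minimal, and set

$$P:=\{y\in\overline z-C\mid a_j^\top y=a_j^\top z\},\qquad P':=\{y\in P\mid a_i^\top y>a_i^\top z\text{ for all }i\ne j\}.$$

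The set $P'$ is open in $P$, and it is nonempty by Lemma 2.3(c). By Lemma 2.1, every $y\in P'$ lies in $\operatorname{cl}s(N,C)\subseteq U-C$. If $y\le_C u$ with $u\in U$, then (1) forces $a_j^\top u=a_j^\top z$, so $u\in P'$. Hence $P'\subseteq(U\cap P')-C$.

Let $u$ be a maximal element of the finite set $U\cap P'$. For the other elements $u'$ of this set, the closed set $u'-C$ does not contain $u$. Thus all points of $P$ near $u$ lie in $u-C$. By convexity, $P\subseteq u-C$.

Let $d\in D$ with $a_j^\top d>0$. Then $\overline z-\lambda d\in P$ for some $\lambda>0$, so $\lambda d\in(\overline z-u)+C$. Since $d$ is extreme and $\overline z-u\in C\setminus\{0\}$, the vector $d$ is a multiple of $\overline z-u$. Thus exactly one element $d^j\in D$ lies outside facet $j$.

If $a_i^\top d^j>0$ for some $i\ne j$, then all extreme rays of facet $i$ lie in facet $j$, which is impossible. Therefore $(a_i^\top d^j)_{i,j\in[p]}$ is a nonsingular diagonal matrix, and $p\le m$. □

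### 3.2. A result for the general case

With a positive tolerance, linearly many bounds suffice for every cone.

**Proposition 3.3.** *For $0<\varepsilon\le1/2$, we have $\nu_\varepsilon(N,K)\le\gamma|N|\,\varepsilon^{-(m-2)}$.*

*Proof.* Let $N$ be stable. Let $Q$ be a compact base of $K$, so that $Q$ is a convex body of dimension $m-1$. There is $T>0$ such that $z\in B$, $q\in Q$ and $z+\tau q\in B$ imply $\tau\le T$. Choose $r>0$ such that $K$ contains the closed ball of radius $r$ around $k^0$. The relative boundary of $Q$ is a union of at most $\gamma\varepsilon^{-(m-2)}$ nonempty closed sets $Q_i$ of diameter at most $r\varepsilon/T$.

For each $z\in N$ and each $i$, choose a point $v=z+\tau^*q^*\in\operatorname{cl}s(N,K)$ with $q^*\in Q_i$ and $\tau^*\ge0$ as large as possible. Let $U$ consist of the points $v+\varepsilon k^0$. Then $U\subseteq[\underline z,\overline z+\varepsilon k^0]_K$, and (1) holds by Lemma 2.1.

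Let $y\in s(N,K)$, and let $y'$ be the first point of $N+K$ on the segment from $y$ to $\overline z$. Then $y<_K y'$ and $y'\in\operatorname{cl}s(N,K)$. Hence $y'=z+\tau q$ for some $z\in N$, $\tau\ge0$ and $q$ in some $Q_i$. For the corresponding point $v$, we have $\tau\le\tau^*$ and

$$v+\varepsilon k^0-y'=(\tau^*-\tau)q^*+\big(\varepsilon k^0+\tau(q^*-q)\big)\in K .$$

Thus $y\in c(v+\varepsilon k^0,K)$. □

### 3.3. Results for polyhedral cones

The idea of the main proof is as follows. Specifying a local upper bound $u$ with accuracy $2^{-h}$ takes about $mh$ bits. Along each extreme ray, $u$ is stopped by a defining point. If some defining point is close to $u$ in many of the coordinates $a_i^\top u$, then naming this point supplies many bits. Otherwise, many defining points are needed to stop $u$ along all rays, and each of them makes some bits redundant.

Closeness depends on the scale. The first lemma finds one ordering of the defining points which works for all scales together.

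**Lemma 3.4.** *Let $h\ge1$ be an integer. For each $d\in D$, let $[p]\supseteq J_d(1)\supseteq\dots\supseteq J_d(h)$, and let $j(d)\in J_d(h)$ satisfy $a_{j(d)}^\top d>0$. Then there are $r\in[m]$, vectors $d^1,\dots,d^r\in D$ and integers $0=s_1\le\dots\le s_r<h$ such that*

$$a_i^\top d^l=0\qquad\text{whenever } l'<l,\ t>s_l\text{ and }i\in J_{d^{l'}}(t),\tag{2}$$

*and such that the numbers*

$$\xi:=\frac1h\sum_{t=1}^h\operatorname{rk}J_{d^1}(t),\qquad\eta:=\frac1h\sum_{l=1}^r(h-s_l)$$

*satisfy $\xi\eta\ge\rho$ and $\xi+\eta\ge\sigma(\rho)$.*

*Proof.* We specify $d^1$ below and set $s_1:=0$. Given $d^1,\dots,d^l$, let $I_l(t):=J_{d^1}(t)\cup\dots\cup J_{d^l}(t)$. The levels $t$ at which $I_l(t)$ is blocking form an initial segment of $[h]$. Let $s_{l+1}$ be its length. If $s_{l+1}=h$, we stop with $r:=l$. Otherwise, we choose $d^{l+1}\in D$ with $a_i^\top d^{l+1}=0$ for all $i\in I_l(s_{l+1}+1)$.

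The numbers $s_l$ are nondecreasing, and (2) holds. The matrix $(a_{j(d^{l'})}^\top d^l)_{l',l}$ is triangular with positive diagonal. So the $d^l$ are linearly independent, and the process stops with $r\le m$.

Put $b_l(t):=\operatorname{rk}J_{d^l}(t)$ and $\kappa(t):=|\{l\in[r]\mid s_l<t\}|$. These are positive integers. The functions $b_l$ are nonincreasing, $\kappa$ is nondecreasing, and $\sum_t\kappa(t)=\eta h$. Since $s_{\kappa(t)+1}\ge t$, the set $I_{\kappa(t)}(t)$ is blocking. Lemma 2.3(a) gives

$$\sum_{l\le\kappa(t)}b_l(t)\ge\rho\qquad\text{for all }t\in[h].\tag{3}$$

*Case $\rho\ne3$.* Choose $d^1$ so that $\xi$ is maximal. Then every $b_l$ has mean at most $\xi$ on $[h]$. By monotonicity, the same holds on every final segment of $[h]$. Summing (3), we obtain

$$\rho h\le\sum_{l=1}^r\sum_{t>s_l}b_l(t)\le\sum_{l=1}^r(h-s_l)\,\xi=\xi\eta h .\tag{4}$$

For the second claim, put $b:=\lfloor\xi\rfloor$ and $\tau:=(\xi-b)h\in\{0,\dots,h-1\}$. We have

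$$\sum_{t>s_l}(b_l(t)-b)\le\max\{\tau-s_l,0\}.$$

Indeed, if $b_l(s_l+1)\le b$, then the left-hand side is nonpositive. Otherwise, $b_l(t)-b\ge1$ for all $t\le s_l$, while the sum over all $t\in[h]$ is at most $\tau$. The first inequality in (4) therefore yields

$$\rho h\le b\eta h+\sum_{t\le\tau}\kappa(t).$$

If $\kappa(t)\le b$ for all $t\le\tau$, then the last sum is at most $b\tau$, so $\rho\le b(\xi+\eta-b)$. Otherwise, $\kappa(t)\ge b+1$ for all $t>\tau$. Then the last sum is at most $\eta h-(b+1)(h-\tau)$, so $\rho\le(b+1)(\xi+\eta-b-1)$. In both cases, $\xi+\eta\ge\sigma(\rho)$.

*Case $\rho=3$.* Choose $d^1$ so that the number of levels with $b_1(t)\ge2$ is maximal. If $b_1(t)=1$, then $b_l(t)=1$ for all $l$, and (3) gives $\kappa(t)\ge3$. If $b_1(t)=2$, then (3) gives $\kappa(t)\ge2$. Thus $b_1(t)+\kappa(t)\ge4$ for all $t$, and $\xi+\eta\ge4$. Since $\xi,\eta\ge1$, we also have $\xi\eta\ge\xi+\eta-1\ge3$. □

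Next, we need to count bits for linearly dependent coordinates. Let $\mathcal F$ be the finite set of all vectors

$$a_i\qquad\text{and}\qquad a_i-\frac{a_i^\top d}{a_j^\top d}\,a_j\qquad(i,j\in[p],\ d\in D,\ a_j^\top d>0).$$

A *chain* $V$ is a sequence $V(1)\supseteq\dots\supseteq V(h)$ of subspaces, each spanned by a subset of $\mathcal F$. We put $|V|:=\sum_t\dim V(t)$.

Let $B':=[\underline z,\overline z+k^0]_C$. A set $X\subseteq B'$ is *$V$-thin with constant $\theta$* if

$$|\varphi^\top(y-y')|\le\theta\,2^{-t}\qquad\text{for all }y,y'\in X,\ t\in[h],\ \varphi\in\mathcal F\cap V(t).$$

Since $\mathcal F$ is finite, it suffices to check this for a subset of $\mathcal F$ which spans $V(t)$, at the cost of multiplying $\theta$ by $\gamma$.

**Lemma 3.5.** *For every $\theta>0$ there is $\theta'>0$, independent of $h$, with the following property. If $V,V'$ are chains with $V(t)\subseteq V'(t)$ for all $t$, then every $V$-thin set with constant $\theta$ is a union of at most $\theta'2^{|V'|-|V|}$ sets which are $V'$-thin with constant $\theta'$.*

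*Proof.* Let $\varphi\in\mathcal F$. Let $t_0\le t_1$ be the numbers of levels $t$ with $\varphi\in V(t)$ and $\varphi\in V'(t)$, respectively. Replace $V(t)$ by $V(t)+\mathbb R\varphi$ for $t\le t_1$. This increases $|V|$ by $t_1-t_0$.

On the given set, $\varphi^\top y$ varies by at most a constant times $2^{-t_0}$. For $t_0=0$, this follows from the boundedness of $B'$. Cutting the range of $\varphi^\top y$ into intervals of length $2^{-t_1}$ gives at most a constant times $2^{t_1-t_0}$ pieces, each thin for the new chain. Repeating this for every $\varphi\in\mathcal F$ transforms $V$ into $V'$ in $|\mathcal F|$ steps. □

We apply Lemma 3.5 a bounded number of times, so all thinness constants below are of the form $\gamma$, and we omit them. The next proposition is the central step.

**Proposition 3.6.** *Let $h\ge1$ be an integer, let $\delta:=2^{-h}$, and let $W\subseteq\delta\mathbb Z^p$ be finite and nonempty. Put*

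$$Z:=\{y\in\mathbb R^m\mid\text{there is no }w\in W\text{ with }w<Ay\},$$

*and let $M$ be the set of those maximal elements of $Z$ with respect to $\le_C$ which lie in $B'$. Then $M$ is a union of sets of diameter at most $\gamma\delta$, whose number can be bounded by any one of the following:*

*(a) $\gamma|W|^\rho\,\delta^{-(m-\rho)}$;*

*(b) $\gamma h^{pm}|W|\,\delta^{-(m+1-\sigma(\rho))}$;*

*(c) $\gamma h^{pm}\big(\delta^{-(m-\rho/\beta)}+|W|\,\delta^{-(m+1-\beta-\rho/\beta)}\big)$, for any real $\beta\ge\sqrt\rho$.*

*Proof.* **Step 1: defining points.** Let $u\in M$ and $d\in D$. We have $u+\lambda d\notin Z$ for all $\lambda>0$. Since $W$ is finite, some $w=w(u,d)\in W$ satisfies $w<A(u+\lambda d)$ for arbitrarily small $\lambda>0$. Hence

$$w\le Au,\qquad\text{and}\qquad w_i<a_i^\top u\ \text{ whenever }a_i^\top d=0.\tag{5}$$

As $u\in Z$, there is an index $j=j(d)$ with $w_j=a_j^\top u$. By (5), $a_j^\top d>0$.

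The set $\{j(d)\mid d\in D\}$ is therefore blocking. By Lemma 2.3(a), $u$ satisfies $\rho$ linearly independent equations of the form $a_j^\top u=w_j$ with $w\in W$. Thus $M$ lies in at most $(p|W|)^\rho$ affine subspaces of dimension $m-\rho$. This proves (a).

**Step 2: types.** For $u\in M$, $d\in D$ and $t\in[h]$, let

$$J_d(t):=\{i\in[p]\mid a_i^\top u-w_i(u,d)\le2^{-t}\}.$$

We apply Lemma 3.4 to these sets. The *type* of $u$ consists of $r$ and, for each $l\in[r]$, of $d^l$, $j(d^l)$, $s_l$ and the sequence $J_{d^l}(1),\dots,J_{d^l}(h)$. Such a sequence is determined by $p-1$ numbers in $\{0,\dots,h\}$, because it is nested and always contains $j(d^l)$. So there are at most $\gamma h^{pm}$ types.

Fix a type, and let $M'$ be the set of points of $M$ of this type. Define chains by $V_0(t):=\{0\}$ and

$$V_l(t):=V_{l-1}(t)+\operatorname{span}\{a_i\mid i\in J_{d^l}(t)\},\qquad l\in[r].$$

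**Step 3: the $l$-th defining point saves $h-s_l$ bits.** We claim that every $V_{l-1}$-thin set $X\subseteq M'$ is a union of at most

$$\gamma\,2^{|V_l|-|V_{l-1}|-(h-s_l)}\tag{6}$$

sets which are $V_l$-thin.

Write $d:=d^l$, $j:=j(d)$ and $J(t):=J_d(t)$, and put

$$\lambda_i:=\frac{a_i^\top d}{a_j^\top d}\ge0,\qquad\varphi_i:=a_i-\lambda_ia_j,\qquad V'(t):=V_{l-1}(t)+\operatorname{span}\{\varphi_i\mid i\in J(t)\}.$$

Then $V_l(t)=V'(t)+\mathbb Ra_j$. For $t>s_l$, the space $V'(t)$ is orthogonal to $d$ by (2) and $\varphi_i^\top d=0$, whereas $a_j$ is not. Hence $|V'|\le|V_l|-(h-s_l)$. By Lemma 3.5, $X$ splits into $V'$-thin pieces whose number is bounded by (6).

Let $t_i\in\{0,\dots,h\}$ be the number of levels $t$ with $i\in J(t)$. On each piece, $\varphi_i^\top u$ varies by at most $\gamma2^{-t_i}$. After splitting each piece into at most $\gamma$ further pieces, we may assume that on each of them:

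- $\varphi_i^\top u$ varies by at most $2^{-t_i-1}$ for every $i$;
- $\lceil a_i^\top u/\delta\rceil$ is constant for every $i$ with $t_i=h$ and $\lambda_i=0$.

For the second property, note that $\varphi_i=a_i$ if $\lambda_i=0$.

Let $\lambda_*$ be the smallest positive number among the $\lambda_i$. It exists since $\lambda_j=1$. Suppose that two points $u,u'$ of the same piece satisfy

$$\Delta:=a_j^\top(u'-u)>\delta/\lambda_* .$$

Put $w:=w(u,d)$. For every $i\in[p]$,

$$a_i^\top u'-w_i=(a_i^\top u-w_i)+\varphi_i^\top(u'-u)+\lambda_i\Delta .$$

The first and third terms are nonnegative, and the second is at least $-2^{-t_i-1}$. We show that the sum is positive.

- If $t_i<h$, then $i\notin J(t_i+1)$, so the first term exceeds $2^{-t_i-1}$.
- If $t_i=h$ and $\lambda_i>0$, then the third term exceeds $\delta$, and the second is at least $-\delta/2$.
- If $t_i=h$ and $\lambda_i=0$, then $w_i<a_i^\top u$ by (5). Since $w_i\in\delta\mathbb Z$, we get
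$$w_i\le\delta(\lceil a_i^\top u/\delta\rceil-1)=\delta(\lceil a_i^\top u'/\delta\rceil-1)<a_i^\top u'.$$

Thus $w<Au'$, which contradicts $u'\in Z$. So $a_j^\top u$ varies by at most $\delta/\lambda_*\le\gamma2^{-h}$ on each piece. Each piece is therefore $V_l$-thin, and the claim follows.

**Step 4: counting.** The set $M'$ is $V_0$-thin. We apply Step 3 for $l=1,\dots,r$. Then we use Lemma 3.5 to pass from $V_r$ to the constant chain $\mathbb R^m$, whose thin sets have diameter at most $\gamma\delta$. The exponents telescope, and the number of pieces is at most

$$\gamma\,2^{mh-\eta h}=\gamma\,\delta^{-(m-\eta)}.\tag{7}$$

Alternatively, we first split $M'$ into at most $|W|$ classes according to $w(u,d^1)$. By (5) and the definition of $J_{d^1}(t)$, each class is $V_1$-thin. Continuing with $l=2,\dots,r$ as before, and recalling $s_1=0$, we obtain at most

$$\gamma|W|\,2^{mh-\xi h-(\eta-1)h}=\gamma|W|\,\delta^{-(m+1-\xi-\eta)}\tag{8}$$

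pieces.

Since $\xi+\eta\ge\sigma(\rho)$, summing (8) over all types proves (b). For (c), recall that $\eta\ge\rho/\xi$. For types with $\xi\le\beta$, we use (7). For the other types, $\xi>\beta\ge\sqrt\rho$ implies $\xi+\eta\ge\xi+\rho/\xi\ge\beta+\rho/\beta$, and we use (8). □

We can now prove the main result.

**Theorem 3.7.** *Let $C\subseteq\mathbb R^m$ be a pointed solid polyhedral cone with $p$ facets and blocking number $\rho$. For every finite nonempty set $N\subseteq\operatorname{int}B$ and every $0<\varepsilon\le1/2$, the following hold.*

*(a) $\nu_\varepsilon(N,C)\le\gamma|N|^\rho\,\varepsilon^{-(m-\rho)}$.*

*(b) $\nu_\varepsilon(N,C)\le\gamma|N|\,\varepsilon^{-(m+1-\sigma(\rho))}\log^{pm}(1/\varepsilon)$.*

*(c) If $|N|\le\varepsilon^{-(\beta-1)}$ for some real $\beta\ge\sqrt\rho$, then $\nu_\varepsilon(N,C)\le\gamma\,\varepsilon^{-(m-\rho/\beta)}\log^{pm}(1/\varepsilon)$.*

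*Proof.* Let $\delta=2^{-h}$, with $h$ chosen below. Let $\lceil\cdot\rceil_\delta$ denote componentwise rounding up to $\delta\mathbb Z$. Let $W$ consist of the vectors $\lceil Az\rceil_\delta$ for $z\in N$, and of $p$ further vectors $w^1,\dots,w^p$ given by

$$w^j_j:=\lceil a_j^\top\overline z\rceil_\delta,\qquad w^j_i:=\lceil a_i^\top\underline z\rceil_\delta-\delta\quad(i\ne j).$$

Take $Z$ and $M$ as in Proposition 3.6, and put $Y:=Z\cap(\underline z+C)$. Using $Ak^0=e$, we obtain

$$s(N,C)\subseteq Y\subseteq[\underline z,\overline z+\delta k^0]_C,\qquad(Y-\delta k^0)\cap(N+\operatorname{int}C)=\emptyset .\tag{9}$$

The set $Y$ is compact, so each of its points lies below a maximal element of $Y$. These maximal elements are also maximal in $Z$, and hence belong to $M\cap Y$.

Take a covering of $M$ from Proposition 3.6. There is a constant $\theta>0$, independent of $h$ and $N$, such that $u'<_C u+\theta\delta k^0$ whenever $u,u'$ lie in the same piece. From each piece which meets $Y$, select one point $u\in Y$. Let $U$ consist of the points $u+\theta\delta k^0$. Then the zones of $U$ cover $s(N,C)$.

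Let $h$ be minimal with $(\theta+1)\delta\le\varepsilon$. By (9), $U$ lies in $[\underline z,\overline z+\varepsilon k^0]_C$ and satisfies (1). Finally, $\varepsilon/\gamma\le\delta\le\varepsilon$, $h\le\gamma\log(1/\varepsilon)$ and $|W|\le(p+1)|N|$. The three claims thus follow from the three parts of Proposition 3.6. □

### 3.4. Sharpness of the estimates

To construct sets which need many local upper bounds, we split a smallest blocking set into blocks and place a staircase in each block.

**Theorem 3.8.** *Let $b,k$ be positive integers with $2\le k\le\rho\le bk$. Suppose that $C$ is simple or that $b=1$. For every sufficiently small $\varepsilon>0$, there is a stable set $N\subseteq\operatorname{int}B$ with*

$$|N|\le\max\{\rho,\varepsilon^{-(b-1)}\}\qquad\text{and}\qquad\nu_\varepsilon(N,C)\ge\gamma^{-1}\varepsilon^{-(m-k)}.$$

*Proof.* We may assume that $0\in\operatorname{int}B$ and that $[\rho]$ is blocking. By Lemma 2.3(a), the vectors $a_1,\dots,a_\rho$ are linearly independent. Extend them to a basis of $\mathbb R^m$, and let $v^1,\dots,v^m$ be the dual basis.

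Partition $[\rho]$ into nonempty sets $I_1,\dots,I_k$ of size at most $b$. Since $k\ge2$, none of them is blocking. Let $f^l$ be the vector given by Lemma 2.3(c) for $I_l$, scaled so that $-f^l\in\operatorname{int}B$. For a small constant $r>0$, put $Q:=\lfloor r/\varepsilon\rfloor$ and

$$N_l:=\Big\{-f^l+2\varepsilon\sum_{i\in I_l}q'_iv^i\ \Big|\ q'\in\mathbb Z^{I_l},\ |q'_i|\le Q+1,\ \sum_{i\in I_l}q'_i=1\Big\},$$

$$T:=\Big\{\varepsilon\sum_{i=1}^m(2q_i+1)v^i\ \Big|\ q\in\mathbb Z^m,\ |q_i|\le Q,\ \sum_{i\in I_l}q_i=0\text{ for all }l\in[k]\Big\}.$$

Let $N:=N_1\cup\dots\cup N_k$, so that $|N|\le k(2Q+3)^{b-1}$. We fix $r$ so small that, for all sufficiently small $\varepsilon$, the stated estimate for $|N|$ holds, $N\cup T\subseteq\operatorname{int}B$, and

$$a_i^\top z<a_i^\top y-\varepsilon\qquad\text{for all }z\in N_l,\ y\in T,\ i\in[p]\setminus I_l.\tag{10}$$

The last condition can be met because $a_i^\top f^l>0$ for $i\notin I_l$. For small $\varepsilon$, we also have $|T|\ge\gamma^{-1}\varepsilon^{-(m-k)}$.

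Let $y\in T$ have parameter $q$, and let $z\in N_l$ have parameter $q'$. Some $i\in I_l$ satisfies $q'_i\ge q_i+1$, and then $a_i^\top z>a_i^\top y$. Hence $T\subseteq s(N,C)$.

Let $U$ be an $\varepsilon$-local upper bound set. Let $u\in U$, and let $y\in T\cap c(u,C)$ have parameter $q$. The point $u':=u-\varepsilon k^0$ satisfies $a_i^\top u'>a_i^\top y-\varepsilon$ for all $i\in[p]$. In particular, $a_i^\top u'>2\varepsilon q_i$ for $i\in[\rho]$.

Suppose that $a_j^\top(u-y)>2\varepsilon$ for some $l$ and some $j\in I_l$. Then $a_j^\top u'>2\varepsilon(q_j+1)$. Let $z\in N_l$ be the point whose parameter is obtained from $(q_i)_{i\in I_l}$ by adding one in position $j$. Together with (10), we obtain $z<_C u'$, which contradicts (1).

Thus $a_j^\top(u-y)\le2\varepsilon$ for all $j\in[\rho]$, and Lemma 2.3(b) gives $\|u-y\|\le\gamma\varepsilon$. Distinct points of $T$ have distance at least $\varepsilon/\gamma$. So each zone contains at most $\gamma$ points of $T$, and $|U|\ge|T|/\gamma$. Deleting dominated points makes $N$ stable. □

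The two theorems together estimate the worst-case number of bounds per point,

$$\Gamma_C(\varepsilon):=\sup_N\frac{\nu_\varepsilon(N,C)}{|N|}.$$

**Corollary 3.9.** *Suppose that $C$ is simple or that $\rho\le3$. For all sufficiently small $\varepsilon>0$,*

$$\gamma^{-1}\varepsilon^{-(m+1-\lceil2\sqrt\rho\,\rceil)}\ \le\ \Gamma_C(\varepsilon)\ \le\ \gamma\,\varepsilon^{-(m+1-\sigma(\rho))}\log^{pm}(1/\varepsilon).$$

*The two exponents differ by less than one. They coincide if $\rho=3$, $\rho=b^2$ or $\rho=b(b+1)$ for an integer $b$.*

*Proof.* Let $q:=\lceil2\sqrt\rho\,\rceil$. We apply Theorem 3.8 with $(b,k)=(1,\rho)$ if $\rho\le3$, and with $(b,k)=(\lfloor q/2\rfloor,\lceil q/2\rceil)$ otherwise. In both cases $b+k=q$, which gives the first inequality. The rest follows from Theorem 3.7(b) and Remark 2.5. □

**Remark 3.10.** Theorem 3.8 with $b=1$ shows that the exponent $m-\rho$ in Theorem 3.7(a) is optimal for every polyhedral cone. The exponent in Theorem 3.7(c) is optimal for simple cones whenever $\beta$ and $\rho/\beta$ are integers with $2\le\rho/\beta\le\beta$.

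**Example 3.11.** For the cone of [5, Example 3.13], Proposition 3.3 and Corollary 3.9 give $\Gamma_C(\varepsilon)=\Theta(1/\varepsilon)$.

For the cones in Example 2.4 with $m=7$ and any $p\ge8$, we have $\rho=4$. Every fixed set $N$ then needs only $O(\varepsilon^{-3})$ bounds. The worst-case number per point, however, is $\varepsilon^{-4}$, up to a polylogarithmic factor.

## 4. Application to integer problems and to enclosures

For integer points and the componentwise ordering, our estimates apply to the exact local upper bound set, which we denote by $U(N)$. In the next result, $\gamma$ depends only on $m$.

**Theorem 4.1.** *Let $H\ge2$ be an integer, $K=\mathbb R^m_+$ and $B=[0,H]^m$. Every nonempty stable set $N\subseteq\{1,\dots,H-1\}^m$ satisfies*

$$|U(N)|\le\gamma|N|\,H^{m+1-\sigma(m)}\log^{m^2}H\le\gamma|N|\,H^{(\sqrt m-1)^2}\log^{m^2}H .$$

*For every sufficiently large multiple $H$ of four, there is such a set with*

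$$|U(N)|\ge\gamma^{-1}|N|\,H^{m+1-\lceil2\sqrt m\,\rceil}.$$

*In particular, the exponent $(\sqrt m-1)^2$ is optimal if $m$ is a square.*

*Proof.* Let $h:=\lceil\log H\rceil$ and $\delta:=2^{-h}$. For $j\in[m]$, let $w^j$ have entry $H$ in position $j$ and entry $-1$ elsewhere. We apply Proposition 3.6 with $A$ the identity matrix, $k^0=e$, the box $[0,1]^m$, and $W:=\delta(N\cup\{w^1,\dots,w^m\})$.

By Lemma 2.1, $Z\cap\mathbb R^m_+=\delta\operatorname{cl}s(N,\mathbb R^m_+)$. Hence $\delta U(N)\subseteq M$. Step 1 of the proof of Proposition 3.6, applied to the unit vectors, shows that $M\subseteq\delta\mathbb Z^m$. A set of diameter at most $\gamma\delta$ contains a bounded number of such points. So part (b) of the proposition and Remark 2.5 give the first claim.

For the second claim, we use the construction of Theorem 3.8, with $b,k$ as in the proof of Corollary 3.9. We take the box $[-\frac12,\frac12]^m$, $k^0=e$, $\varepsilon=1/H$, the unit vectors as $v^i$, and $f^l=\frac14\sum_{i\notin I_l}v^i$. The exact local upper bound set is an $\varepsilon$-local upper bound set, so the lower estimate applies to it. The map $y\mapsto H(y+\frac12e)$ sends the constructed points into $\{1,\dots,H-1\}^m$. □

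For $m=9$, the construction with $b=k=3$ uses at most $H^2$ points and has at least $H^6/\gamma$ local upper bounds. This gives the example in the introduction.

We now return to a general cone $K$. Let $G\subseteq\operatorname{int}B$ be the compact nonempty image set of a vector optimization problem, and let $\mathcal N$ be its set of minimal elements. Following [5, Definitions 4.1 and 4.3], the set $\mathcal A(L,U):=(L+K)\cap(U-K)$ is an *enclosure* if it contains $\mathcal N$. Its *width* is

$$w(\mathcal A):=\sup\{t\ge0\mid y,\ y+tk^0\in\mathcal A\text{ for some }y\}.$$

Let $N^1\subseteq(G+K)\cap\operatorname{int}B$ and $N^2\subseteq\operatorname{int}B\setminus(G+\operatorname{int}K)$ be finite, nonempty and stable. Exact and approximate local *lower* bound sets are defined by replacing $K$ and $k^0$ with $-K$ and $-k^0$.

Let $U_0$ be a local upper bound set given $N^1$, and let $L_0$ be a local lower bound set given $N^2$. By [5, Lemma 4.2], $\mathcal A_0:=\mathcal A(\operatorname{cl}L_0,\operatorname{cl}U_0)$ is an enclosure. Its bound sets may be infinite, but they can be replaced by finite ones at a small cost in width.

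**Proposition 4.2.** *Let $U$ be an $\varepsilon$-local upper bound set given $N^1$, and let $L$ be an $\varepsilon$-local lower bound set given $N^2$. Then $\mathcal A(L,U)$ is an enclosure of width at most $w(\mathcal A_0)+2\varepsilon$.*

*Proof.* Put $E:=B\setminus\big((N^1+\operatorname{int}K)\cup(N^2-\operatorname{int}K)\big)$. The assumptions on $N^1$ and $N^2$ give $\mathcal N\subseteq E$. By Lemma 2.1,

$$E=\operatorname{cl}s(N^1,K)\cap\operatorname{cl}s(N^2,-K).$$

The sets $U-K$ and $\operatorname{cl}U_0-K$ are closed and contain $s(N^1,K)$. The analogous statement holds for the lower bound sets. Hence $E\subseteq\mathcal A(L,U)\cap\mathcal A_0$.

Let $y,\ y+tk^0\in\mathcal A(L,U)$ with $t\ge2\varepsilon$. There are $\ell\in L$ and $u\in U$ with

$$\underline z\le_K\ell+\varepsilon k^0\le_K y+\varepsilon k^0\le_K y+(t-\varepsilon)k^0\le_K u-\varepsilon k^0\le_K\overline z .$$

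By (1) and its analogue for $L$, both $y+\varepsilon k^0$ and $y+(t-\varepsilon)k^0$ lie in $E\subseteq\mathcal A_0$. Thus $t-2\varepsilon\le w(\mathcal A_0)$. □

Since $C$ and $-C$ have the same blocking number, for $K=C$ both $U$ and $L$ can be chosen with the sizes given in Theorem 3.7.

## 5. Conclusion

If a polyhedral ordering cone has more than $m$ facets, then no nonempty finite set in the interior of the initial box has a finite local upper bound set. With a tolerance $\varepsilon$, linearly many bounds suffice, and the number per point is at most $\varepsilon^{-(m+1-2\sqrt\rho)}$, up to a polylogarithmic factor. The exponent depends on the cone only through its dimension and its blocking number. The same argument gives a new estimate for exact local upper bounds of integer points under the componentwise ordering.

We determined the optimal exponent for all polyhedral cones with $\rho\le3$, and for simple cones with $\rho=b^2$ or $\rho=b(b+1)$. For the other simple cones, starting with $\rho=5$, we only confined it to an interval of length less than one. For cones with $\rho\ge4$ which are not simple, our general lower estimate for the exponent is only $m-\rho$. Finally, our results concern the size of the bound sets. It remains open how efficiently sets of this size can be updated when a point is added to $N$.
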